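# Distributed Adaptive Signal Fusion With Finite Batches: Steady-State Law, Sample Complexity and an Exact Correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** The distributed adaptive signal fusion (DASF) algorithm computes a network-wide spatial filter from compressed signals, using a new batch of $N$ samples at each iteration. Its convergence theory treats $N$ as infinite. This paper analyzes finite batches and compares DASF with a fusion center that receives $N$ raw samples. We derive the steady-state error distribution for large $N$, and show that it equals the centralized one on every network for the standard Gaussian models of Wiener filtering, beamforming and subspace estimation. This equivalence can, however, require very large batches. For Wiener filtering, the worst-case batch size of DASF exceeds that of the fusion center by a factor proportional to a condition number. With smaller batches, DASF can stall for exponentially long, even on problems that its idealized version solves in two sweeps. Finally, we add an acceptance test that requires no extra signal transmissions. For Gaussian Wiener filtering, the iterates then converge geometrically to exactly the distribution of the centralized estimator, on every network and at every batch size for which that estimator has a finite mean square error.

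## I. Introduction

The DASF algorithm [1] lets a wireless sensor network solve spatial filtering problems without centralizing its $M$ sensor channels. It covers minimum mean square error (MMSE) estimation, linearly constrained minimum variance (LCMV) beamforming, principal component analysis (PCA) and generalized eigenvalue decomposition (GEVD), and it builds on problem-specific methods such as DANSE [3]. Musluoglu, Hovine and Bertrand [2] gave conditions for its convergence to the centralized solution.

That analysis takes the signal statistics to be known. So do the later analyses for inexact solvers [4], fractional programs [5] and faster or non-iterative Wiener filters [6], [7]. The implemented algorithm, on the other hand, estimates a compressed covariance matrix from $N$ new samples at each iteration, and then discards these samples. It is anticipated in [2] that the iterates then fluctuate around the optimum, as a centralized estimate does. The size of these fluctuations determines whether the network really performs as well as a fusion center. They could be smaller, because each node estimates few parameters. They could also be much larger, because each error is passed on to later iterations and corrupts the compressors. To our knowledge, this question has remained open. The finite-sample results of [8] concern a different protocol, in which agents pass on predictions for one shared sample.

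In this paper, we answer the question in three steps.

1. **Large batches (Theorem 1).** For general DASF problems with a nondegenerate optimum, we obtain the limiting steady-state law and bound its covariance independently of the network. In the standard Gaussian models, it coincides with the centralized law.
2. **Required batch size (Theorems 2 and 3).** In Gaussian MMSE estimation, a fusion center reaches a relative excess error $\varepsilon\le1$ with a batch of order $M/\varepsilon$. On a fixed network, DASF needs order $\kappa M/\varepsilon$ in the worst case, where $\kappa$ measures the correlation between nodes. No batch size suffices for all problems of a given dimension, even if the algorithm runs forever.
3. **An exact correction (Theorem 4).** A test on the determinants of matrices that DASF already computes removes the factor $\kappa$ from the batch size. For every $N\ge M+2$, the resulting steady-state law is exactly that of the centralized estimator.

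Several tools come from statistics. The law of a Gaussian regression coefficient is due to Kshirsagar [9]. The analogy between Gauss–Seidel iterations and Gibbs sampling is classical [10], as are independence samplers [11], Jacobian factors for group moves [12] and the insertion of such moves between Gibbs steps [13]. In those methods the randomness is generated on purpose. Our observation is that the estimation error of a fresh batch already has the distribution that a Gibbs sampler for the centralized estimator requires, and that DASF departs from a valid sampler by one Jacobian factor.

Section II reviews the algorithm. Section III derives the limit law, which is applied to examples in Section IV. Section V determines the required batch size, and Section VI presents the correction. Section VII concludes the paper.

**Notation:** Subscripts $k,q$ refer to nodes and superscripts $i$ to iterations. The symbol $\otimes$ is the Kronecker product, $\mathrm{vec}$ stacks columns, and $\preceq$ is the semidefinite order. We write $\chi_\nu$ for the norm of a standard Gaussian vector in $\mathbb R^\nu$.

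## II. Review of the DASF Framework

### A. Problem Description and Assumptions

A connected network has $K\ge2$ nodes. Node $k$ observes a signal $\mathbf y_k\in\mathbb R^{M_k}$ and holds the block $X_k\in\mathbb R^{M_k\times Q}$ of a filter $X\in\mathbb R^{M\times Q}$, where $M_k\ge Q$ and $M=\sum_kM_k$. The filter output is $X^T\mathbf y=\sum_kX_k^T\mathbf y_k$. The aim is to solve

$$\underset{X}{\text{minimize}}\ f(X;\theta)\quad\text{subject to}\quad X\in\mathcal S(\theta),\tag{1}$$

where the vector $\theta$ lists the second moments of $\mathbf y$ and of any other signals in the problem. As in [1], $X$ enters only through products with signals or with known matrices.

**Assumption 1.** The signal samples are independent and identically distributed over time, independent of the initial filter $X^0$, and have finite fourth moments.

We write $\widehat\theta^i$ for the sample moments of the $i$-th batch of $N$ samples. The *centralized estimator* solves (1) with $\theta$ replaced by the sample moments of one batch.

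### B. The DASF Algorithm

At iteration $i$, the updating node is $q=(i\bmod K)+1$. One round of updates at nodes $1,\dots,K$ is called a *sweep*. For each $q$, we fix a spanning tree. Deleting $q$ splits this tree into branches $\mathcal B_{nq}$, one for each tree neighbor $n\in\mathcal N_q$. Node $q$ receives the fused signals $\sum_{k\in\mathcal B_{nq}}X_k^{iT}\mathbf y_k$. It optimizes its own block together with one matrix $G_n\in\mathbb R^{Q\times Q}$ per branch, after which the nodes in $\mathcal B_{nq}$ set $X_k^{i+1}=X_k^iG_n$.

To write this compactly, define the subspace

$$\mathcal V_q(X)=\{\mathbf v\in\mathbb R^M:\ \forall n\in\mathcal N_q\ \exists\,\mathbf g_n\in\mathbb R^Q\text{ with }\mathbf v_k=X_k\mathbf g_n\ \forall k\in\mathcal B_{nq}\}.$$

Then

$$X^{i+1}\in\operatorname{argmin}\{f(X;\widehat\theta^i):\ X\in\mathcal S(\widehat\theta^i),\ \operatorname{range}X\subseteq\mathcal V_q(X^i)\}.\tag{2}$$

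The space $\mathcal V_q(X)$ contains the columns of $X$ and all vectors supported on node $q$. Its dimension is at most $\widetilde M_q=M_q+Q|\mathcal N_q|$, and we set $m=\max_q\widetilde M_q\le M$. The *idealized* algorithm of [2] is (2) with $\widehat\theta^i=\theta$.

We will use the following form of a standard estimate for cyclic block methods (compare [14]).

**Lemma 1.** *Let $P_1,\dots,P_K$ be orthogonal projectors on a Hilbert space with $\sum_qP_q\succeq\gamma I$. Let $T_1,\dots,T_K$ be self-adjoint, with $0\preceq T_q\preceq I$ and $P_qT_q=0$. Then $\|T_K\cdots T_1\|^2\le1-\gamma/K^2$.*

*Proof.* Let $u_q=T_qu_{q-1}$. Since $(I-T_q)^2\preceq I-T_q^2$, we have $\|u_q-u_{q-1}\|^2\le\|u_{q-1}\|^2-\|u_q\|^2$. Hence

$$\|P_qu_0\|^2=\|P_q(u_0-u_q)\|^2\le K(\|u_0\|^2-\|u_K\|^2).$$

Summing over $q$ gives the result. ∎

## III. Steady-State Accuracy

### A. Technical Conditions

Let $X^*$ solve (1). We describe filters near $X^*$ by a coordinate matrix $U$, in either of two ways.

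**Condition 1a.** The constraints are $X^TB=A$, where $B$ and $A\in\mathbb R^{Q\times L}$ are known and $\operatorname{rank}A=L$. The unconstrained case $L=0$ is included. The columns of $W$ form a basis of the null space of $B^T$. We write $X=X^*+WU$ and $F(U;\theta')=f(X^*+WU;\theta')$.

**Condition 1b.** The constraints are arbitrary, and $[X^*,W]$ is square and invertible. We write $X=(X^*+WU)G$ with $G$ invertible. The function $F(U;\theta')$ is the infimum of $f(X;\theta')$ over those $G$ for which $X\in\mathcal S(\theta')$.

In the second form, $U$ describes the column space of $X$, which removes the rotational ambiguity of subspace problems. In both forms, we set $\mathbf u=\mathrm{vec}\,U$.

**Condition 2.** Every block $X_k^*$ has rank $Q$. The function $F$ is $C^3$ near $(0,\theta)$, and $H=\nabla^2_{\mathbf u}F(0;\theta)$ is positive definite. Furthermore, when the coordinates of the current iterate tend to $0$ and the moments tend to $\theta$, problems (1) and (2) have solutions, and all these solutions have coordinates that tend to $0$.

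The last requirement is a local version of the well-posedness assumed in [2]. Under these conditions, the coordinates $\widehat{\mathbf u}$ of the centralized estimator satisfy $\sqrt N\,\widehat{\mathbf u}\to\mathcal N(0,\Sigma)$ in distribution, for some matrix $\Sigma$ (see Appendix A).

### B. The Limit Law

Let $P_q$ be the projector, orthogonal in the inner product defined by $H$, onto

$$\mathcal T_q=\{\mathrm{vec}\,U:\ \operatorname{range}(WU)\subseteq\mathcal V_q(X^*)\}.$$

We will show that, to first order, an update is

$$\mathbf u^{i+1}\approx(I-P_q)\mathbf u^i+P_q\widehat{\mathbf u}^i,\tag{3}$$

where $\widehat{\mathbf u}^i$ is the error that the fusion center would make on batch $i$. The new estimation error therefore overwrites one component of the old error, which limits its accumulation.

**Theorem 1.** *Suppose that Conditions 1 (in either form) and 2 hold, and that $\mathbf u^0$ is sufficiently small. Let the integers $i_N\equiv q \pmod K$ satisfy*

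$$i_N/\log N\to\infty,\qquad i_N\Pr(\|\widehat\theta^0-\theta\|>\varrho)\to0\quad\forall\varrho>0.\tag{4}$$

*Then $\sqrt N\,\mathbf u^{i_N}\to\mathcal N(0,\Gamma_q)$ in distribution as $N\to\infty$, where $\Gamma_1,\dots,\Gamma_K$, with $\Gamma_0=\Gamma_K$, form the unique solution of*

$$\Gamma_k=(I-P_k)\Gamma_{k-1}(I-P_k)^T+P_k\Sigma P_k^T.\tag{5}$$

*Moreover:*

1. *If $c_-$ and $c_+$ are the smallest and largest eigenvalues of $H\Sigma$, then $c_-H^{-1}\preceq\Gamma_q\preceq c_+H^{-1}$.*
2. *We have $\Gamma_k=\Sigma$ for all $k$ if and only if every $P_k\Sigma$ is symmetric. This holds on every network if $H=H_1\otimes S$ and $\Sigma=\Sigma_1\otimes S^{-1}$, where $H_1$ and $\Sigma_1$ are $Q\times Q$.*

*Proof.* See Appendix A. ∎

The second requirement in (4) holds if $i_N=o(N)$, by Chebyshev's inequality. For Gaussian signals, $\log i_N=o(N)$ suffices, by Bernstein's inequality.

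The bounds in the first statement are also satisfied by $\Sigma$, and they depend only on the centralized problem. The graph, the number of nodes and the convergence speed do not enter.

## IV. Selected Examples

In this section, the signals are zero-mean and jointly Gaussian, $R=\mathbb E[\mathbf y\mathbf y^T]$ is positive definite, and every $X_k^*$ has rank $Q$.

### A. Minimum Mean Square Error and Linearly Constrained Minimum Variance

Let $f(X)=\mathbb E\|\mathbf d-X^T\mathbf y\|^2$ under Condition 1a. MMSE estimation corresponds to $L=0$, and LCMV beamforming to $\mathbf d=0$. The last part of Condition 2 follows from strong convexity, because an update cannot increase the sample cost.

The residual $\mathbf e=\mathbf d-X^{*T}\mathbf y$ is uncorrelated with $W^T\mathbf y$, and hence independent of it. Let $R_e^*$ and $S$ be their covariance matrices. The sample gradient at $U=0$ is an average of terms $-2W^T\mathbf y\mathbf e^T$, with covariance $4R_e^*\otimes S$. Therefore $H=2I_Q\otimes S$ and $\Sigma=R_e^*\otimes S^{-1}$.

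### B. Generalized Eigenvalue Decomposition and Principal Component Analysis

Consider minimizing $-\mathrm{tr}(X^TRX)$ subject to $X^TR_{\mathbf{vv}}X=I_Q$. Here $R_{\mathbf{vv}}\succ0$ is estimated from a noise signal $\mathbf v$ independent of $\mathbf y$. We adopt the usual model with $Q$ sources, in which $R-R_{\mathbf{vv}}$ is positive semidefinite of rank $Q$.

In Condition 1b, take $[X^*,W]$ to be generalized eigenvectors, reducing $R_{\mathbf{vv}}$ to $I$ and $R$ to $\mathrm{BlkDiag}(\Lambda,I)$ with $\Lambda\succ I_Q$. Then

$$F(U;\theta)=-\mathrm{tr}\big[(I+U^TU)^{-1}(\Lambda+U^TU)\big],\qquad H=2(\Lambda-I_Q)\otimes I.$$

The last part of Condition 2 holds because the set of $Q$-dimensional subspaces is compact and the optimal subspace is unique. To first order, the sample gradient is $-2(W^T\widehat RX^*-W^T\widehat R_{\mathbf{vv}}X^*\Lambda)$, with covariance $4N^{-1}(\Lambda+\Lambda^2)\otimes I$. Hence $\Sigma=\Sigma_1\otimes I$. For PCA with $Q$ sources in white noise, the same computation applies after rescaling, without the term $\Lambda^2$.

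**Corollary 1.** *In these four problems and in the setting of Theorem 1, the DASF iterates and the centralized estimator have the same limiting error distribution, on every connected network.*

In particular, the limit of $N(f(X^{i_N})-f(X^*))$ in MMSE estimation has mean $Mf(X^*)$. The error is set by the total number of channels $M$, although no node ever estimates a covariance matrix of that size.

## V. Batch Size Required for Wiener Filtering

Theorem 1 does not say how large $N$ must be. We now settle this for the MMSE problem. From here on, $(\mathbf y,\mathbf d)$ is zero-mean Gaussian with a nonsingular covariance matrix. We write

$$R_e(X)=\mathbb E[(\mathbf d-X^T\mathbf y)(\mathbf d-X^T\mathbf y)^T],\qquad f(X)=\mathrm{tr}\,R_e(X),\qquad f^*=f(X^*).$$

Let $D=\mathrm{BlkDiag}(R_{11},\dots,R_{KK})$ contain the per-node blocks of $R$. The *inter-node condition number* is

$$\kappa=1/\lambda_{\min}(D^{-1}R)\ge1.$$

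It can be large when, for example, several nodes observe the same strong interferer.

### A. Exact Law of a Local Update

The next lemma is classical [9]. We state it in a form in which the exponent does not depend on the dimension of the search space, as this is the property behind Section VI.

**Lemma 2.** *Let $\mathcal A=\{X_0+CY:Y\in\mathbb R^{p\times Q}\}$, where $C^TRC=I_p$ and $p\le N$. Let $\bar X$ minimize $f$ over $\mathcal A$, and let $\widehat X$ minimize the sample cost of one batch over $\mathcal A$.*

1. *$\widehat X$ has a density on $\mathcal A$ proportional to $\det R_e(X)^{-(N+Q)/2}$.*
2. *If $N\ge p+2$, then $\mathbb E\widehat X=\bar X$ and $\mathbb E[(\widehat X-\bar X)(\widehat X-\bar X)^T]=\frac{f(\bar X)}{N-p-1}CC^T$. This statement also holds for $\mathbf d=0$.*
3. *If $Q=1$, then $\widehat X$ is distributed as $\bar X+f(\bar X)^{1/2}C\mathbf z/\chi_{N-p+1}$, where $\mathbf z$ is standard Gaussian and independent of $\chi_{N-p+1}$.*

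*Proof.* See Appendix B. ∎

Taking $p=M$ shows that the centralized estimator has the density and mean cost

$$\pi_N(X)\propto\det R_e(X)^{-(N+Q)/2},\qquad\mathbb E_{\pi_N}f=\Big(1+\frac M{N-M-1}\Big)f^*.\tag{6}$$

For $N\ge M$, the mean cost is finite precisely when $N\ge M+2$. It does not depend on $\kappa$.

### B. A Sufficient Batch Size

**Theorem 2.** *If $N-m-1\ge8K^3\kappa m$, then for every $X^0$ and every $j\ge0$,*

$$\mathbb Ef(X^{jK})-f^*\le\Big(1-\frac1{2\kappa K^2}\Big)^j\big(f(X^0)-f^*\big)+\frac{8K^3\kappa m}{N-m-1}f^*.$$

*Proof.* See Appendix B. ∎

As a consequence, for Gaussian MMSE problems, Theorem 1 holds from every $X^0$ and without the second requirement in (4) (see Appendix A).

### C. Failure at Smaller Batch Sizes

Corollary 1 might suggest that the factor $\kappa$ in Theorem 2 is an artifact of the proof. The following example shows that it is necessary.

**Example 1.** Take any connected network, with $Q=1$ and $M_k=r+1$, where $r\ge8$. Fix $\varepsilon>0$ and $\kappa\ge2$, and set $\rho=1-1/\kappa$ and $\tau=\sqrt{1-\rho^2}$. Let $\mathbf y_k=[a_k,\boldsymbol\xi_k^T]^T$ and

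$$d=\sqrt\varepsilon\,(a_1-a_2)/\tau+e.$$

The noise $e$ and all sensor channels are standard Gaussian. They are independent, except that $a_1$ and $a_2$ have correlation $\rho$. The inter-node condition number is $\kappa$, and $f^*=1$. Node 1 alone can achieve the cost $1+\varepsilon$, so $\varepsilon$ is the entire benefit of cooperation.

**Theorem 3.** *In Example 1, let $\bar\varepsilon=\min(\varepsilon,1)$ and $N\ge M/\bar\varepsilon$.*

1. *The idealized algorithm reaches $X^*$ within $K+2$ iterations, from every $X^0$.*
2. *If $X^0$ has independent standard Gaussian entries, then for every $T$, the algorithm with batch size $N$ satisfies*
$$\Pr\big(f(X^i)\ge1+0.99\,\varepsilon\ \ \forall i\le T\big)\ge1-(T+1)\Big(\frac{128\,N\bar\varepsilon}{\kappa r}\Big)^{\lfloor r/8\rfloor}.$$
3. *There is a constant $c$, depending only on $N$, $r$ and $\varepsilon$, such that from every $X^0$, including $X^0=X^*$,*
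$$\liminf_{i\to\infty}\mathbb Ef(X^i)\ge1+\varepsilon-c/\kappa.$$

*Proof.* See Appendix C. ∎

Fix $K$ and let $\varepsilon\le1$. By Theorem 2, a batch of order $\kappa M/\varepsilon$ gives a relative excess error $\varepsilon$. By Theorem 3, a batch that is smaller by a suitable constant factor can leave the algorithm stalled for a number of iterations exponential in $M$. The third statement shows that, for any fixed $N$ and large enough $\kappa$, almost the entire benefit of cooperation is lost even in steady state.

As an illustration, take $K=2$, $r=64$, $N=1000$, $\varepsilon=100$ and $\kappa=10^5$. The fusion center has a mean cost of about $1.15$, and the idealized algorithm reaches the cost $1$ within four iterations. With probability above $0.99$, the cost of the implemented algorithm is at least $100$ throughout its first $10^{11}$ iterations.

The failure comes from a feedback loop. Node 1 gives $a_1$ a large weight only if it receives a clean copy of $a_2$. While that weight is small, the estimation errors on its other channels dominate the informative part of its fused signal. Node 2 then has no reason to give $a_2$ a large weight.

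**Remark 1.** The exact zeros in Example 1 are not essential. The law of the first $T$ batches is continuous, in total variation, in the covariance matrix of $(\mathbf y,d)$. A small change of this matrix also multiplies $f$ by a factor uniformly close to one. The second statement therefore persists on an open set of problems, with an arbitrarily small loss in probability.

## VI. A Fix With Exactly Centralized Performance

Call an update a *Gauss–Seidel step* if node $q$ sets every $G_n=I_Q$ and minimizes the sample cost over $X_q$ only. By Lemma 2, such a step draws $X_q$ from the conditional distribution of $\pi_N$ given the other blocks. It is therefore an exact Gibbs step for the law of the centralized estimator.

A full DASF update also draws from a density proportional to $\pi_N$, but on a subspace that depends on the current iterate. The map $X_k\mapsto X_kG_n$ changes volumes, and DASF does not account for this, which biases it towards shrinking the blocks. The missing factor does not involve the unknown statistics, so node $q$ can restore it. Let $M_{nq}=\sum_{k\in\mathcal B_{nq}}M_k$ be the number of channels in a branch.

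> **Algorithm 1: Corrected DASF update at node $q$**
>
> 1. Collect the fused signals and solve the local problem (2), obtaining $\widehat X_q$ and $\widehat G_n$, $n\in\mathcal N_q$.
> 2. Accept this solution with probability
> $$\min\Big\{1,\ \prod_{n\in\mathcal N_q}|\det\widehat G_n|^{M_{nq}-Q}\Big\}.\tag{7}$$
> 3. If it is accepted, complete the usual DASF update. Otherwise, perform a Gauss–Seidel step on the same batch.

The transmitted signals are those of DASF. The only new information is the integer $M_{nq}$, which is needed once per branch.

Let $\mu^i$ be the law of $X^i$, and let $\mathcal D(\mu)=\int(d\mu/d\pi_N-1)^2d\pi_N$ be the chi-square divergence from $\pi_N$. Define the normalized error $V(X)=R^{1/2}(X-X^*)R_e(X^*)^{-1/2}$.

**Theorem 4.** *Consider any Gaussian MMSE problem, any connected network and any $N\ge M+2$. Let*

$$\beta=\frac{N-M-1}{N-1}\cdot\frac1{\kappa K^2}.$$

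*Algorithm 1 has the following properties.*

1. *If $X^i$ has the law $\pi_N$ of the centralized estimator, then so does $X^{i+1}$.*
2. *For every $j\ge0$, we have $\mathcal D(\mu^{jK})\le(1-\beta/2)^j\,\mathcal D(\mu^0)$.*
3. *Suppose that the first $J\ge1$ sweeps use Gauss–Seidel steps only. Then, from every fixed $X^0$ and for all $i\ge JK$,*
$$\|\mu^i-\pi_N\|_{\rm TV}\le(N+Q)\sqrt{K^3\kappa MQ\big(MQ+\|V(X^0)\|_F^2\big)}\ (1-\beta)^{(J-1)/2}.$$

*Proof.* See Appendix D. ∎

The divergence $\mathcal D(\mu^0)$ is finite for every nondegenerate Gaussian initialization, because $\pi_N$ has polynomial tails. If $N\ge M+4$, then $f\in L^2(\pi_N)$, and the mean cost also converges to the centralized value (6).

For $N\ge2M+1$, we have $\beta\ge1/(2\kappa K^2)$. The number of sweeps required in the third statement is then $O(\kappa K^2)$ up to a logarithm. This is the order that Theorem 2 guarantees for DASF with arbitrarily large batches. The condition number thus still affects the number of iterations, but it no longer affects the batch size or the final accuracy.

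**Remark 2.** Always rejecting also preserves $\pi_N$, but gives up the degrees of freedom provided by the $G_n$. Algorithm 1 keeps them when the batch is large. Indeed, if every $X_k^*$ has rank $Q$, then $\widehat G_n=I_Q+O_P(N^{-1/2})$ in steady state. The acceptance probability tends to one, and the first-order dynamics are those of DASF in (3).

## VII. Conclusion

We have determined how estimation errors affect the DASF algorithm. For large batches, the steady-state error obeys bounds that do not depend on the network, and it equals the centralized error in the standard Gaussian models. For Wiener filtering, the worst-case batch size grows linearly with the inter-node condition number, and an acceptance test restores the exact centralized law without additional signal transmissions. All results assume independent samples, and Theorem 1 is local for nonconvex problems. Theorems 2–4 concern Gaussian MMSE estimation. Whether an exact correction exists for subspace problems remains open.

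## Appendix A

*Proof of Theorem 1.* Norms of coordinate vectors and of operators on them are those induced by $H$.

**Linearization.** Under either form of Condition 1, $\operatorname{range}X^*+\operatorname{range}W=\mathbb R^M$. In form 1a, this holds because $B^TX^*=A^T$ has rank $L$. Define

$$\mathcal L_q(U)=\{\mathbf l:\ W\mathbf l\in\mathcal V_q(X^*+WU)\}.$$

Near $U=0$, the space $\mathcal V_q(X^*+WU)$ has constant dimension and varies smoothly, since the $X_k^*$ have full column rank. Its sum with $\operatorname{range}W$ is $\mathbb R^M$. Thus $\mathcal L_q(U)$ is the kernel of a smooth matrix of constant rank, and it has a smooth basis matrix $Z_q(U)$. Set $\mathbf Z_q(\mathbf u)=I_Q\otimes Z_q(U)$.

We have $\mathcal V_q(XG)=\mathcal V_q(X)\supseteq\operatorname{range}X$ for invertible $G$. An update from $\mathbf u$ with moments $\theta'$ therefore minimizes $F(\cdot;\theta')$ over the points $\mathbf u+\mathbf Z_q(\mathbf u)\mathbf c$. By Condition 2, for $(\mathbf u,\theta')$ near $(0,\theta)$ the minimizing $\mathbf c$ is small, and it solves

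$$\mathbf Z_q(\mathbf u)^T\nabla F\big(\mathbf u+\mathbf Z_q(\mathbf u)\mathbf c;\theta'\big)=0.$$

At $(\mathbf c,\mathbf u,\theta')=(0,0,\theta)$, the derivative with respect to $\mathbf c$ is $\mathbf Z_q^TH\mathbf Z_q\succ0$. Derivatives of $\mathbf Z_q$ do not contribute to the linearization, since $\nabla F(0;\theta)=0$. The implicit function theorem gives

$$\mathbf u^{i+1}=(I-P_q)\mathbf u^i+P_q\Psi\Delta^i+O(\|\mathbf u^i\|^2+\|\Delta^i\|^2),\tag{8}$$

where $\Delta^i=\widehat\theta^i-\theta$ and $\Psi=-H^{-1}\partial_\theta\nabla F(0;\theta)$. Here $P_q=\mathbf Z_q(\mathbf Z_q^TH\mathbf Z_q)^{-1}\mathbf Z_q^TH$, evaluated at $\mathbf u=0$.

The same argument without the subspace restriction gives $\widehat{\mathbf u}^i=\Psi\Delta^i+O(\|\Delta^i\|^2)$. By the central limit theorem, $\sqrt N\Psi\Delta^i\to\mathcal N(0,\Sigma)$ with $\Sigma=N\operatorname{Cov}(\Psi\Delta^i)$.

**Contraction.** Choose a complement $\mathcal Z\subseteq\operatorname{range}X^*$ of $\operatorname{range}W$. Given $\mathbf l$, split $W\mathbf l$ into vectors supported on single nodes. Write the $q$-th of these as $\mathbf z_q+W\mathbf l_q$ with $\mathbf z_q\in\mathcal Z$. Then $\mathbf l_q\in\mathcal L_q(0)$ and $\sum_q\mathbf l_q=\mathbf l$. Hence the spaces $\mathcal T_q$ span the coordinate space, and Lemma 1 gives

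$$a:=\|(I-P_K)\cdots(I-P_1)\|<1.$$

Let $\bar a=(1+a)/2$. By (8), there are $c_1,\varrho_1,\varrho>0$ such that

$$\|\mathbf u^{(j+1)K}\|\le\bar a\|\mathbf u^{jK}\|+c_1\sum_{i=jK}^{jK+K-1}\|\Delta^i\|$$

whenever $\|\mathbf u^{jK}\|\le\varrho_1$ and these $\Delta^i$ have norm at most $\varrho$. Decrease $\varrho$ so that $c_1K\varrho\le(1-\bar a)\varrho_1$, and assume $\|\mathbf u^0\|\le\varrho_1$.

The event $\mathcal E_N=\{\|\Delta^i\|\le\varrho\ \forall i<i_N\}$ has probability tending to one, by (4). On this event, the inequality can be iterated. Since $\mathbb E\|\Delta^i\|=O(N^{-1/2})$,

$$\mathbb E\big[\sqrt N\|\mathbf u^{jK}\|\,1_{\mathcal E_N}\big]\le\sqrt N\bar a^j\varrho_1+c_2\qquad(jK\le i_N),\tag{9}$$

with $c_2$ independent of $j$ and $N$. For Gaussian MMSE problems and large $N$, Theorem 2 gives a bound of the same form for every $X^0$ and every $j$, without the event $\mathcal E_N$.

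**Limit.** With indices taken modulo $K$, let

$$\Theta_0=P_q,\qquad\Theta_s=(I-P_q)\cdots(I-P_{q-s+1})P_{q-s}.$$

These matrices decay geometrically. Fix $\ell$, and let $j=\lfloor i_N/K\rfloor-\ell$ and $s_\ell=i_N-jK$. The number $s_\ell$ does not depend on $N$. By (4) and (9), $\mathbf u^{jK}=O_P(N^{-1/2})$. Applying (8) to the last $s_\ell$ updates gives

$$\sqrt N\,\mathbf u^{i_N}=\sum_{s<s_\ell}\Theta_s\sqrt N\Psi\Delta^{i_N-1-s}+\mathbf r_{N,\ell}+o_P(1),\qquad\|\mathbf r_{N,\ell}\|\le a^\ell\sqrt N\|\mathbf u^{jK}\|.$$

The batches are independent, so the sum converges to $\mathcal N(0,\sum_{s<s_\ell}\Theta_s\Sigma\Theta_s^T)$. By (9), $\limsup_N\Pr(\|\mathbf r_{N,\ell}\|>t)\le a^\ell c_2/t$. Letting $\ell\to\infty$ proves the convergence, with

$$\Gamma_q=\sum_{s\ge0}\Theta_s\Sigma\Theta_s^T.\tag{10}$$

Iterating (5) shows that (10) is its unique solution.

**The two statements.** The constant sequence $\Gamma_k=\Sigma$ solves (5) exactly when $P_k\Sigma+\Sigma P_k^T=2P_k\Sigma P_k^T$ for all $k$. This identity holds if $P_k\Sigma$ is symmetric. Conversely, multiplying it on the left by $P_k$ gives $P_k\Sigma=P_k\Sigma P_k^T$, which is symmetric. In the Kronecker case,

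$$P_k\Sigma=\Sigma_1\otimes Z_k(Z_k^TSZ_k)^{-1}Z_k^T$$

is symmetric. This proves the second statement.

Finally, $P_kH^{-1}$ is always symmetric, so the linear map $\Sigma\mapsto\Gamma_q$ in (10) fixes $H^{-1}$. It also preserves the semidefinite order. Applying it to $c_-H^{-1}\preceq\Sigma\preceq c_+H^{-1}$ proves the first statement. ∎

## Appendix B

*Proof of Lemma 2.* The residual $\mathbf d-\bar X^T\mathbf y$ is independent of the standard Gaussian regressor $C^T\mathbf y$. Conditioning on the regressor samples shows that, in distribution,

$$\widehat X=\bar X+C\,Y\,R_e(\bar X)^{1/2},\qquad Y=S^{-1/2}Z,$$

where $S$ is a $p\times p$ standard Wishart matrix with $N$ degrees of freedom, and $Z$ is an independent standard Gaussian $p\times Q$ matrix. This does not require $R_e(\bar X)$ to be invertible. The second statement follows from $\mathbb ES^{-1}=I_p/(N-p-1)$.

The density of $Y$ is proportional to

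$$\int_{S\succ0}\det S^{(N+Q-p-1)/2}\,e^{-\mathrm{tr}[S(I+YY^T)]/2}\,dS\ \propto\ \det(I+Y^TY)^{-(N+Q)/2}.$$

Since $R_e(\widehat X)=R_e(\bar X)^{1/2}(I+Y^TY)R_e(\bar X)^{1/2}$, the first statement follows. For $Q=1$, this is the density of $\mathbf z/\chi_{N-p+1}$, which gives the third. ∎

Here and in Appendix D, $\Pi_q$ denotes the orthogonal projector onto the image under $R^{1/2}$ of the vectors supported on node $q$. These projectors satisfy

$$\textstyle\sum_q\Pi_q=R^{1/2}D^{-1}R^{1/2}\succeq I/\kappa.\tag{11}$$

*Proof of Theorem 2.* It suffices to analyze one sweep. Let $\bar X^i$ be the idealized update of $X^i$. Set $E^i=R^{1/2}(X^i-X^*)$ and $\bar E^i=R^{1/2}(\bar X^i-X^*)$, and define

$$x_i=\mathbb E\|E^i\|_F^2=\mathbb Ef(X^i)-f^*,\qquad s_i=\mathbb E\|E^i-\bar E^i\|_F^2,\qquad v_i=\mathbb E\|E^{i+1}-\bar E^i\|_F^2.$$

The search space contains $X^i$, so $\mathbb E\|\bar E^i\|_F^2=x_i-s_i$. By Lemma 2, $E^{i+1}-\bar E^i$ has conditional mean zero. With $\omega=m/(N-m-1)$, we obtain

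$$x_{i+1}=x_i-s_i+v_i,\qquad\mathbb E\|E^{i+1}-E^i\|_F^2=s_i+v_i,\qquad v_i\le\omega(f^*+x_i).$$

Thus $f^*+x_i\le(1+\omega)^i(f^*+x_0)$. Since $K\omega\le1$, it follows that $\sum_{i<K}v_i\le2K\omega(f^*+x_0)$.

Optimality in block $q$ gives $\Pi_q\bar E^{q-1}=0$. Writing $E^0-\bar E^{q-1}$ as a sum of $q$ successive differences yields

$$\mathbb E\|\Pi_qE^0\|_F^2\le\mathbb E\|E^0-\bar E^{q-1}\|_F^2\le K\sum_{i<K}(s_i+v_i).$$

By (11), $\sum_{i<K}(s_i+v_i)\ge\eta x_0$ with $\eta=1/(\kappa K^2)$. Hence

$$x_K=x_0-\sum_{i<K}(s_i+v_i)+2\sum_{i<K}v_i\le(1-\eta+4K\omega)x_0+4K\omega f^*.$$

The hypothesis gives $4K\omega\le\eta/2$. Iterating over sweeps proves the theorem. ∎

## Appendix C

*Proof of Theorem 3.* For $k=1,2$, write $X_k=[u_k,\mathbf w_k^T]^T$. Put $\gamma=1/\kappa$. The variable $b=(a_2-\rho a_1)/\tau$ is standard Gaussian and independent of $a_1$, and

$$d=\alpha a_1-\sqrt\varepsilon\,b+e,\qquad\alpha=\sqrt\varepsilon\,\gamma/\tau.$$

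**The idealized algorithm.** Each node sets its weights on channels other than $a_1,a_2$ to zero, and these weights remain zero. If $u_2\ne0$ after the first sweep, the next search space of node 1 contains $X^*$. Otherwise node 1 sets $u_1=\alpha\ne0$, and the next search space of node 2 contains $X^*$. This proves the first statement.

**A scalar recursion.** By Lemma 2, all blocks $X_k$ and both vectors $\mathbf w_1,\mathbf w_2$ are almost surely nonzero after the first sweep. With a Gaussian $X^0$, this holds from the start. Define

$$h_k=\frac{\tau^2u_k^2}{\tau^2u_k^2+\|\mathbf w_k\|^2},\qquad k=1,2.$$

This quantity is invariant under scaling, so it changes only when node $k$ updates. Keeping only the components of $d-X^T\mathbf y$ along $e$, $b$ and $\boldsymbol\xi_2$, and then minimizing over the scale of $X_2$, gives

$$f(X)\ge1+(\sqrt\varepsilon+\tau u_2)^2+\|\mathbf w_2\|^2\ge1+\varepsilon(1-h_2).\tag{12}$$

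Consider an update at node 1. The branch containing node 2 sends $u_2a_2+\zeta$. Here $\zeta$ is independent of $\mathbf y_1,a_2,e$ and the other branches, and $\operatorname{Var}\zeta\ge\|\mathbf w_2\|^2$. Let

$$\sigma^2=\tau^2u_2^2+\operatorname{Var}\zeta,\qquad t=\tau u_2/\sigma,\qquad h=t^2\le h_2.$$

An orthonormal basis of the signals available at node 1 consists of $a_1$, $\boldsymbol\xi_1$, the normalized signals of the other branches, and

$$\tilde z=(u_2a_2+\zeta-\rho u_2a_1)/\sigma=tb+\zeta/\sigma.$$

The population regression coefficients of $d$ are $\alpha$ on $a_1$, $-\sqrt\varepsilon\,t$ on $\tilde z$, and zero elsewhere. The residual variance is $\bar f=1+\varepsilon(1-h)$.

The new weight $u_1^+$ equals the fitted coefficient of $a_1$ minus $\rho t/\tau$ times that of $\tilde z$. Lemma 2 therefore gives, in distribution,

$$\frac{\tau u_1^+}{\|\mathbf w_1^+\|}=\frac{\chi_\nu\sqrt{\varepsilon/\bar f}\,(\gamma+\rho h)+\sqrt{\tau^2+\rho^2h}\;z}{\chi_r}.$$

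Here $\nu=N-\widetilde M_1+1\le N-r-1$, the variable $z$ is standard Gaussian, and $z,\chi_\nu,\chi_r$ are independent. Consequently,

$$h_1^+\le\frac2{\chi_r^2}\Big[\frac\varepsilon{\bar f}(\gamma+\rho h)^2\chi_\nu^2+(\tau^2+\rho^2h)z^2\Big].\tag{13}$$

The same holds with nodes 1 and 2 interchanged.

Let $g_0$ be the initial value of $h_2$. Let $g_1,g_2,\dots$ be the values of $h_1,h_2,h_1,\dots$ produced by the successive updates of these two nodes.

**Contraction near zero.** Let $p=\lfloor r/8\rfloor$ and $\delta=r/(64N\bar\varepsilon)$. Since $N\bar\varepsilon\ge M\ge2r$, we have $\delta\le1/128$. We may assume $\gamma\le\delta$. Otherwise, the second statement is vacuous, and the third holds for any $c\ge\varepsilon/\delta$.

Write $\|\cdot\|_p$ for the $L^p$ norm. The moment formulas for chi-square variables give

$$\|\chi_\nu^2\|_p\le\nu+2p\le N,\qquad\|z^2\|_p\le p,\qquad\|\chi_r^{-2}\|_p\le\frac1{r-2p}\le\frac4{3r}.$$

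For $h\le\delta$, we have $\varepsilon/\bar f\le2\bar\varepsilon$. Also, $\tau^2\le2\gamma$. Conditionally on the past and on the event $g_l\le\delta$, (13) yields

$$\|g_{l+1}\|_p\le\frac{(\gamma+g_l)^2}{12\delta}+\frac{2\gamma+g_l}3\le\frac{g_l}2+\gamma.\tag{14}$$

**Second statement.** The Gaussian initialization gives $\|g_0\|_p\le2\gamma p/(r-2p)\le2\gamma$. Let $I_l$ be the indicator of the event $g_0,\dots,g_{l-1}\le\delta$. By (14), Minkowski's inequality and induction, $\|g_lI_l\|_p\le2\gamma$ for all $l$.

By Markov's inequality, the probability that $l$ is the first index with $g_l>\delta$ is at most $(2\gamma/\delta)^p$. At most $T+1$ indices occur up to iteration $T$. A union bound and (12) prove the statement, because $1-\delta>0.99$.

**Third statement.** Start the sequence $(g_l)$ after the first sweep. For every $h\in[0,1]$ and every $\kappa$, the right-hand side of (13) is at most $2(\varepsilon\chi_\nu^2+z^2)/\chi_r^2$. Hence the conditional probability that $g_{l+1}\le\delta/2$ is always at least

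$$c_0=\Pr\big(4(\varepsilon\chi_N^2+z^2)\le\delta\chi_r^2\big)>0.$$

Let $\phi_l=\min(g_l,\delta)$. We use (14) when $g_l\le\delta$, and the bound $c_0$ otherwise. In both cases,

$$\mathbb E[\phi_{l+1}\mid\text{past}]\le(1-c_0/2)\phi_l+\gamma.$$

Since $g_l\le\phi_l/\delta$, we obtain $\limsup_l\mathbb Eg_l\le2\gamma/(c_0\delta)$. By (12), the statement holds with $c=2\varepsilon/(c_0\delta)$. ∎

## Appendix D

*Proof of Theorem 4.* Write $\pi=\pi_N$. Let $X_{-q}$ collect the blocks other than $X_q$, and let $\pi_{-q}$ be its marginal density. By Lemma 2, the transition operator of a Gauss–Seidel step is

$$\mathsf G_q\varphi=\mathbb E_\pi[\varphi\mid X_{-q}],$$

which is an orthogonal projector on $L^2(\pi)$. In Steps 1 and 2, we exclude the null set on which the top $Q\times Q$ submatrix of some $X_k$ is singular.

**Step 1: the new block has the correct conditional law.** Let $X_{-q}G$ denote the blocks $X_kG_n$, $k\in\mathcal B_{nq}$. By Lemma 2, $(\widehat X_q,\widehat G)$ has a density proportional to $\pi(\widehat X_q,X_{-q}\widehat G)$. Thus $\widehat G$ has a density proportional to $\pi_{-q}(X_{-q}\widehat G)$. Given $\widehat G$, the block $\widehat X_q$ has the law $\pi(\cdot\mid X_{-q}\widehat G)$. This remains true given acceptance, because (7) depends only on $\widehat G$.

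In case of rejection, the batch is used a second time. We show that the resulting block is independent of $\widehat G$. Regress $\mathbf d$ and the received signals on $\mathbf y_q$ in the population. Let $\Xi$ contain the $N$ samples of the residuals as rows, and let $Y_q$ contain those of $\mathbf y_q$. These Gaussian matrices are independent. Let $O$ be the orthogonal projector onto the range of $Y_q$.

Eliminating $X_q$ from the normal equations shows that $\widehat G$ is a function of $\Xi^T(I-O)\Xi$. The Gauss–Seidel solution is a function of $(Y_q,O\Xi)$. Given $Y_q$, the matrices $O\Xi$ and $(I-O)\Xi$ are independent, and $\Xi^T(I-O)\Xi$ has a Wishart law that does not depend on $Y_q$. The Gauss–Seidel solution is therefore independent of $\widehat G$, and it has the law $\pi(\cdot\mid X_{-q})$ given rejection.

An update thus moves $X_{-q}$ by some Markov kernel $\mathsf S_q$, and then draws $X_q$ from its conditional law under $\pi$. Its transition operator is

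$$\mathsf T_q=\mathsf G_q\mathsf S_q\mathsf G_q.\tag{15}$$

**Step 2: $\mathsf S_q$ is reversible and positive semidefinite.** Stack the blocks of branch $\mathcal B_{nq}$ in the form

$$\begin{bmatrix}I_Q\\ Z_n\end{bmatrix}A_n,\qquad A_n\in\mathbb R^{Q\times Q}.$$

The matrix $Z_n$ has $M_{nq}-Q$ rows, each of which is multiplied by $A_n$. In the coordinates $Z=(Z_n)_n$ and $A=(A_n)_n$, Lebesgue measure is therefore

$$w(A)\,dA\,dZ,\qquad w(A)=\prod_n|\det A_n|^{M_{nq}-Q}.$$

The proposal leaves $Z$ fixed and replaces $A_n$ by $A_n'=A_n\widehat G_n$. The map $\widehat G\mapsto A'$ is linear and invertible. Hence $A'$ has a density $p_Z(A')$ proportional to $\pi_{-q}$ evaluated at the point with coordinates $(Z,A')$. This density does not depend on $A$.

The conditional density of $A$ given $Z$ under $\pi_{-q}$ is proportional to $p_Z(A)w(A)$, and (7) equals $\min\{1,w(A')/w(A)\}$. Given $Z$, the joint density of a state $A$ and an accepted move to $A'$ is thus proportional to

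$$p_Z(A)\,p_Z(A')\,\min\{w(A),w(A')\}.$$

This kernel is symmetric, so $\mathsf S_q$ is reversible with respect to $\pi_{-q}$. It is also positive semidefinite, because

$$\min\{w,w'\}=\int_0^\infty1_{\{w>t\}}1_{\{w'>t\}}\,dt.$$

Rejections only add a nonnegative multiplication operator. Hence $0\preceq\mathsf S_q\preceq I$.

By (15), $\mathsf T_q$ preserves $\pi$, which proves the first statement. Moreover, $\mathsf T_q$ is self-adjoint, with

$$0\preceq\mathsf T_q\preceq I,\qquad(I-\mathsf G_q)\mathsf T_q=0.\tag{16}$$

**Step 3: Gauss–Seidel steps contract.** Apply a Gauss–Seidel step at node $q$ to two filters $X,X'$, using the same batch. By linearity of the normal equations, $(X-X')R_e(X^*)^{-1/2}$ undergoes a Gauss–Seidel step with $\mathbf d=0$.

Let $\Delta=V(X)-V(X')$. By Lemma 2, the matrix $\Omega=\mathbb E[\Delta\Delta^T]$ is mapped to

$$\Phi_q(\Omega)=(I-\Pi_q)\Omega(I-\Pi_q)+\frac{\mathrm{tr}[(I-\Pi_q)\Omega]}{N-M_q-1}\,\Pi_q.$$

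This map is linear and preserves the semidefinite order. Let $a=M/(N-1)<1$, and note that $(M-M_q)/(N-M_q-1)\le a$. For $0\preceq\Omega\preceq I$, it follows that $\Phi_q(\Omega)\preceq I$ and

$$\Phi_q(\Omega)-aI\preceq(I-\Pi_q)(\Omega-aI)(I-\Pi_q).$$

We first compose this inequality over a sweep and apply Lemma 1 with (11). We also average it over $q$ and apply (11). Since $\beta=(1-a)/(\kappa K^2)$, the results are

$$\Phi_K\circ\dots\circ\Phi_1(I)\preceq(1-\beta)I,\qquad\frac1K\sum_q\Phi_q(I)\preceq(1-K\beta)I.\tag{17}$$

The initial matrix satisfies $\Omega\preceq\mathrm{tr}(\Omega)I$. After $j$ sweeps, $\mathbb E\|\Delta\|_F^2$ is therefore at most $M(1-\beta)^j$ times its initial value. After $j$ steps at independent, uniformly chosen nodes, it is at most $M(1-K\beta)^j$ times its initial value.

**Step 4: spectral gap.** We convert this contraction into a spectral bound by a known argument (see [15]). Let $\mathsf G=K^{-1}\sum_q\mathsf G_q$. Let $\varphi$ be a bounded Lipschitz function of $V$ with mean zero under $\pi$. Start the two filters independently from $\pi$, which has finite second moments because $N\ge M+2$. Step 3 and Jensen's inequality give

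$$\|\mathsf G^j\varphi\|^2_{L^2(\pi)}=\tfrac12\,\mathbb E\big[(\mathsf G^j\varphi(X)-\mathsf G^j\varphi(X'))^2\big]\le c_\varphi(1-K\beta)^j\qquad\forall j.$$

The spectral measure of $\varphi$ for the positive self-adjoint operator $\mathsf G$ is thus supported in $[0,\sqrt{1-K\beta}]$. Such functions are dense in the mean-zero subspace of $L^2(\pi)$. On that subspace, $\|\mathsf G\|\le1-K\beta/2$, and so

$$\textstyle\sum_q(I-\mathsf G_q)\succeq(K^2\beta/2)\,I.$$

By (16), Lemma 1 applies with $P_q=I-\mathsf G_q$. It gives $\|\mathsf T_K\cdots\mathsf T_1\|^2\le1-\beta/2$ on mean-zero functions. Since $\mathsf T_q$ is self-adjoint, an update at node $q$ maps $d\mu^i/d\pi-1$ to $\mathsf T_q(d\mu^i/d\pi-1)$. This proves the second statement.

**Step 5: arbitrary initial point.** As a function of $V$, the density $\pi$ is proportional to $\det(I+V^TV)^{-(N+Q)/2}$. The gradient of its logarithm is $-(N+Q)V(I+V^TV)^{-1}$, whose Frobenius norm is at most $\lambda=(N+Q)\sqrt Q/2$.

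A Gauss–Seidel sweep started at $X$ produces $X^+$ with the density

$$\textstyle\prod_q\pi\big(X_q^+\mid X_1^+,\dots,X_{q-1}^+,X_{q+1},\dots,X_K\big).$$

We have $R\preceq KD$ and $D\preceq\kappa R$. Replacing any subset of the blocks of $X$ by those of $X'$ therefore shifts $V$ by at most $\sqrt{K\kappa}\,\|\Delta\|_F$. The logarithm of each conditional density then changes by at most $2\lambda\sqrt{K\kappa}\,\|\Delta\|_F$, where the factor two accounts for its normalization.

Two densities whose log-ratio is bounded in absolute value by $t$ are within total variation distance $t$. Sweeps started at $X$ and $X'$ thus have output laws within distance

$$(N+Q)\sqrt{K^3\kappa Q}\ \|\Delta\|_F.\tag{18}$$

Now start $X$ at $X^0$ and draw $X'$ from $\pi$. By Lemma 2, initially $\mathbb E\|\Delta\|_F^2\le\|V(X^0)\|_F^2+MQ$. Run $J-1$ sweeps with shared batches and apply (17). Then apply (18) to the last sweep and take expectations. This gives the claimed bound at $i=JK$. All later updates preserve $\pi$, so they cannot increase the total variation distance to $\pi$. ∎

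## References

[1] C. A. Musluoglu and A. Bertrand, "A unified algorithmic framework for distributed adaptive signal and feature fusion problems—Part I: Algorithm derivation," *IEEE Trans. Signal Process.*, vol. 71, 2023. arXiv:2208.08867.

[2] C. A. Musluoglu, C. Hovine, and A. Bertrand, "A unified algorithmic framework for distributed adaptive signal and feature fusion problems—Part II: Convergence properties," *IEEE Trans. Signal Process.*, vol. 71, 2023. arXiv:2208.09088.

[3] A. Bertrand and M. Moonen, "Distributed adaptive node-specific signal estimation in fully connected sensor networks—Part I: Sequential node updating," *IEEE Trans. Signal Process.*, vol. 58, 2010.

[4] C. Hovine and A. Bertrand, "Distributed adaptive spatial filtering with inexact local solvers," arXiv:2405.03277.

[5] C. A. Musluoglu and A. Bertrand, "Distributed adaptive signal fusion for fractional programs," arXiv:2309.06278.

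[6] P. Didier et al., "Fast-converging distributed signal estimation in topology-unconstrained wireless acoustic sensor networks," arXiv:2506.02797.

[7] P. Didier et al., "Distributed multichannel Wiener filtering for wireless acoustic sensor networks," arXiv:2603.09735.

[8] M. Bateni, Z. Hadizadeh, M. Hajiaghayi, M. JafariRaviz, and S. Taherijam, "Finite-sample and communication-efficient networked information aggregation," arXiv:2611.11032.

[9] A. M. Kshirsagar, "Some extensions of the multivariate t-distribution and the multivariate generalization of the distribution of the regression coefficient," *Proc. Cambridge Philos. Soc.*, vol. 57, 1961.

[10] J. Goodman and A. D. Sokal, "Multigrid Monte Carlo method. Conceptual foundations," *Phys. Rev. D*, vol. 40, 1989.

[11] L. Tierney, "Markov chains for exploring posterior distributions," *Ann. Statist.*, vol. 22, 1994.

[12] J. S. Liu and C. Sabatti, "Generalised Gibbs sampler and multigrid Monte Carlo for Bayesian computation," *Biometrika*, vol. 87, 2000.

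[13] J. P. Hobert and D. Marchev, "A theoretical comparison of the data augmentation, marginal augmentation and PX-DA algorithms," *Ann. Statist.*, vol. 36, 2008.

[14] A. Beck and L. Tetruashvili, "On the convergence of block coordinate descent type methods," *SIAM J. Optim.*, vol. 23, 2013.

[15] M. Hairer, A. M. Stuart, and S. J. Vollmer, "Spectral gaps for a Metropolis–Hastings algorithm in infinite dimensions," *Ann. Appl. Probab.*, vol. 24, 2014.
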